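# Retraining in Prediction-Intervention Games Finds the Stable Blanket

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated version of the prediction-intervention game of Kühne, Schur and Peters. The leader knows neither the causal graph nor the intervention targets. After each deployment, they regress the response on all covariates, pooling all data seen so far. The follower prefers high predictions and, in the mechanisms they control, can act at no extra cost as if the response had another value. For nondegenerate binary responses, and under a graphical condition known from worst-case analysis, we prove that the stable-blanket predictor is the only fixed point of retraining. In finite games, the deployed predictions converge to it almost surely, with logarithmic expected cumulative squared error. We then characterize the finite families of response distributions for which retraining succeeds in all such games. Among natural exponential families with finite support, only the binomial family qualifies. Finally, we show that convergence can fail for a response with three values, for other no-regret leaders, and on every graph that violates the condition.

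## 1 Introduction

We consider a leader who predicts a response $Y$ from covariates $X$, and a follower who answers the prediction function by intervening in a structural causal model (SCM). Kühne, Schur and Peters [10] introduced this game and make the case for predicting from the stable blanket of $Y$ [15]. To find this set, their leader needs either the graph and the intervention targets, or training environments in which invariance tests expose every unreliable covariate. They point out that even infinite data from the given environments may not suffice.

The game, however, produces environments of its own, one per deployment. We ask where these take a leader who ignores causality and keeps regressing $Y$ on all covariates.

**Example.** A lender assesses creditworthiness from income, a bank's report and a questionnaire, and refits its model every quarter. Raising income is costly, the report cannot be manipulated, and the questionnaire can be filled in at will. One might expect the questionnaire to become useless at once. But the best answers depend on the report an applicant expects, so good and bad applicants may choose differently, and the answers can remain informative after manipulation. With a binary response, refitting nevertheless removes their influence and retains that of income and the report. With three grades of creditworthiness, their influence can persist forever.

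**Imitation.** Our argument rests on one option of the follower: to behave as individuals with $Y=1$ do. This reweights the covariate distribution by $Y/f_{\mathrm{SB}(Y)}(X)$. A best response must be at least as good as its own imitation. As a result, a self-interested follower acts like an adversary for a certain weighted loss. The leader does not know the weights, but conditional means minimize the loss whatever the weights are.

**Related work.** Fixed points of retraining are the performatively stable points of Perdomo et al. [14], who prove convergence when the distribution depends weakly on the predictor. In general, such points are hard to compute [1]. Farina and Perdomo [5] show, without assumptions on the follower, that the uniform *mixture* of the iterates of a no-regret learner is approximately stable. We prove convergence of the iterates themselves and identify the limit. Neither conclusion follows from low regret (Ex. 11).

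Closest in spirit are Bechavod et al. [3], who show that gaming helps pooled least squares recover the features that affect the label. In their model, the regression of $Y$ on all covariates is already invariant, and gaming resolves collinearity. Here, manipulation changes that regression. Hardt [9] shows that retraining with an affine response recovers the direction of a model-independent signal. Kulynych [11] studies the stability of Markov-blanket predictors, Góis et al. [7] study the robustness of given causal features, and Yan et al. [20] design deployments in order to discover the graph.

Our fixed points are also equilibria of a communication game with a privately informed receiver. The mimicking argument for two types is standard in that literature. It is also known that the receiver's information can make cheap talk informative [16, 19], and Silva [18] relates this to a failure of affiliation. Frankel and Kartik [6] compare fixed points with commitment under costly manipulation. Pooled retraining is a one-sided form of fictitious play, a process that need not converge in general games [17]. To our knowledge, the stable blanket has not previously been identified as a limit of retraining.

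**Contributions.** (i) We show that the stable-blanket predictor is the only fixed point, and that one refit bounds the distance of any predictor from it (§3). (ii) We prove a rate and almost sure convergence for pooled retraining, even with one observation per round (§4.1). (iii) We characterize the responses for which these conclusions hold in all finite games (§4.2). (iv) We give counterexamples that delimit the results (§4.3).

## 2 Repeated prediction-intervention games

**The game.** We use the model of [10]. An acyclic SCM over $(X,Y,E)$ has independent noise variables and a source node $E$, whose children are the intervention targets. The response $Y\in\mathcal Y\subseteq\mathbb R$ is integrable and is not a target. An environment $e\in\mathcal E$ specifies the structural assignments of the targets and induces a distribution $\mathbb P_e$. A target $X_j$ may depend on its original parents and on the covariates in an action set $A_j$. All graphical notions refer to the deployment DAG, which includes these additional edges. Predictors are measurable maps from $\mathcal X$ to an interval $\mathcal A\supseteq\mathcal Y$.

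**Notation.** Let $\mathrm{CH}_{\rm int}(Y)=\mathrm{CH}(Y)\cap\mathrm{CH}(E)$. Let $F$ consist of these nodes and their descendants (the forbidden descendants of [10]), and let $N$ consist of the other covariates. The stable blanket $\mathrm{SB}(Y)\subseteq N$ contains the parents of $Y$, its children in $N$, and the other parents of those children.

The conditional distribution of $Y$ given $X_N=x_N$ is the same in every environment and depends only on $x_{\mathrm{SB}(Y)}$ [10, proof of Lem. 2]. We denote it by $\pi_x$. Its mean is the stable-blanket predictor
$$m(x):=f_{\mathrm{SB}(Y)}(x).$$
We also write $\mu_e(x):=\mathbb E_e[Y\mid X=x]$.

**Follower's objective.** The follower maximizes
$$V_e(f)=\mathbb E_e[u(f(X))]-c(e),$$
where $u$ is bounded and nondecreasing and $c(e)\in\mathbb R$ is a cost. The set $\mathcal E^*(f)$ of maximizers is assumed nonempty. For bounded $\mathcal A$, this includes the non-adversarial objectives of [10, Thm. 3(ii)]. A preference for low predictions is covered by reflecting $Y$.

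**Follower's interventions.** We make two assumptions. The first is the graphical condition under which [10, Asm. 2 and Thm. 5] proves worst-case optimality of $m$.

**Assumption 1** (Graphical condition). Every child of $Y$ in $F$ is an intervention target.

For measurable $\rho:\mathcal Y\to\mathcal Y$, let $e^\rho$ be obtained from $e$ by substituting $\rho(Y)$ for $Y$ in the assignments of all nodes in $\mathrm{CH}_{\rm int}(Y)$. This intervention needs no new edges.

**Assumption 2** (Imitation costs at most $\delta$). For all $e\in\mathcal E$ and all $\rho$, we have $e^\rho\in\mathcal E$ and $c(e^\rho)\le c(e)+\delta$.

For example, Asm. 2 holds if all interventions on the targets in $F$ are available at a total cost in $[0,\delta]$. Interventions on the targets in $N$, which may change $Y$ itself, can carry arbitrary additional costs and constraints.

**Retraining.** A *fixed point* is a pair $(f,e)$ with $e\in\mathcal E^*(f)$ and $f=\mu_e$ almost surely under $\mathbb P_e$.

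For finite $\mathcal X$, *pooled retraining* starts from any training environment $e_0\in\mathcal E$. In round $t\ge0$, the leader receives the empirical distribution $\hat{\mathbb P}_t$ of $n$ fresh observations from $\mathbb P_{e_t}$. We allow any $n\ge1$, and also $n=\infty$, meaning $\hat{\mathbb P}_t=\mathbb P_{e_t}$. For $t\ge1$,
$$f_t(x):=\frac{\sum_{s<t}\hat{\mathbb E}_s[Y\,\mathbf 1\{X=x\}]}{\sum_{s<t}\hat{\mathbb P}_s(X=x)},\qquad e_t\in\mathcal E^*(f_t).\tag{1}$$
Where the denominator vanishes, $f_t(x)\in\mathcal A$ is arbitrary. The follower may break ties in any way, depending on the past.

## 3 Fixed points of retraining

### 3.1 Imitation as reweighting

The follower need not see $X_{\mathrm{SB}(Y)}$ when manipulating a child of $Y$. We therefore look for one randomized rule for misstating $Y$ that works for all $\pi_x$ at once. Write $m_\pi$ for the mean of a distribution $\pi$.

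**Definition 1** (Lift). A *lift* of a family $\mathcal P$ of distributions on $\mathcal Y$ is a Markov kernel $K$ on $\mathcal Y$, together with a measurable $h:\mathcal P\to[0,\infty)$, such that
$$(\pi K)(dy)=\big(1+h(\pi)(y-m_\pi)\big)\,\pi(dy)\qquad\text{for all }\pi\in\mathcal P.\tag{2}$$
The lift is *strict* if $h>0$ everywhere. For $\mathcal P=\{\pi_x\}$, we write $h(x):=h(\pi_x)$.

For $h(\pi)=1/m_\pi$, the right-hand side of (2) is the size-biased version of $\pi$. The classical size-bias couplings [2] thus give strict lifts of three families, provided that the means are positive:

- Bernoulli: replace $y$ by $1$.
- Binomial with $k$ trials: replace $y$ by $y+1$ with probability $1-y/k$.
- Poisson: replace $y$ by $y+1$.

In particular, **every binary classification problem with $m>0$ has a strict lift**, with $h=1/m\ge1$.

**Lemma 2.** Let Asms. 1 and 2 hold, and let $(K,h)$ be a lift of $\{\pi_x\}$. For all predictors $f$ and all $e\in\mathcal E^*(f)$,
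$$\mathbb E_e\Big[h(X)\,\big(Y-m(X)\big)\,\big(u(f(X))-u(m(X))\big)\Big]\le\delta.\tag{3}$$

Proofs are collected in Appx. A. To interpret (3), take $u(z)=z$, $\delta=0$ and bounded $h$. It then reads
$$\mathbb E_e[h(Y-f)^2]\ge\mathbb E_e[h(Y-m)^2]+\mathbb E_e[h(f-m)^2].$$
Under the weighted loss, the follower punishes every departure from $m$. This need not be true under the unweighted loss (Ex. 11).

### 3.2 The stable blanket is the only fixed point

The following result allows arbitrary covariate spaces.

**Theorem 3** (Fixed points). Let Asms. 1 and 2 hold, and let $(K,h)$ be a strict lift of $\{\pi_x\}$.

(i) Every fixed point $(f,e)$ satisfies $\mathbb E_e[h\,(f-m)(u(f)-u(m))]\le\delta$.

(ii) If $\delta=0$ and $u$ is strictly increasing, then a fixed point exists, and every fixed point $(f,e)$ has $f=m$ almost surely under $\mathbb P_e$.

(iii) Let $\mathcal A=[0,1]$, $u(z)=z$, and $h$ be bounded. For every predictor $f$ and $e\in\mathcal E^*(f)$, with $\|g\|^2:=\mathbb E_e[hg^2]$,
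$$\|f-m\|^2+\|\mu_e-m\|^2\le\|f-\mu_e\|^2+2\delta.$$

By (iii), a predictor that changes little when refitted on its own deployment distribution is close to $m$, however it was obtained. Part (i) also covers threshold utilities $u(z)=\mathbf 1\{z\ge\tau\}$. For $\delta=0$, a fixed point then makes the same accept/reject decisions as $m$.

**Remark 4** (Informed followers). Suppose that every node in $\mathrm{CH}_{\rm int}(Y)$ may use $X_{\mathrm{SB}(Y)}$, and that Asm. 2 extends to maps $\rho(y,x_{\mathrm{SB}(Y)})$. The proof of Lem. 2 then allows $K$ to depend on $x_{\mathrm{SB}(Y)}$. For $\mathcal Y\subseteq[0,1]$, drawing from $(1+y-m(x))\,\pi_x(dy)$ gives (3) with $h\equiv1$. Thms. 3 and 5 use the lift only through (3), so in this case they hold for every response in $[0,1]$.

## 4 Convergence of retraining

Unless stated otherwise, $\mathcal X$ is now finite, $\mathcal Y\subseteq\mathcal A=[0,1]$, and all difference quotients of $u$ lie in $[1,L]$. Any positive lower bound can be normalized to $1$ by rescaling $V$. Let $S_t$ be the support of $X$ under $\mathbb P_{e_t}$.

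### 4.1 Pooled retraining converges to the stable blanket

**Theorem 5** (Convergence). Let Asms. 1 and 2 hold, and let $(K,h)$ be a strict lift of $\{\pi_x\}$. Then pooled retraining satisfies the following.

(i) For all $T\ge1$,
$$\mathbb E\sum_{t=1}^T\mathbb E_{e_t}\big[h(X)(f_t(X)-m(X))^2\big]\le2\delta T+L\big(1+\log(T+1)\big)\sum_{x\in\mathcal X}h(x).$$

(ii) If $\delta=0$ and $\mathcal E$ is finite, then
$$\max_{x\in S_t}|f_t(x)-m(x)|\longrightarrow0\quad\text{almost surely.}\tag{4}$$

The theorem needs neither faithfulness nor diverse training environments, and the follower's response may be discontinuous in $f$. The restriction to $S_t$ is necessary, since predictions at covariate values that no longer occur are never corrected.

Part (ii) does not follow from (i), which would tolerate large errors at rarely visited values. Its proof is an induction from the most visited values to the least visited ones.

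**Remark 6** (Continuous covariates). Let $\mathcal X=[0,1]^d$ and $Y$ be binary, and let Asms. 1 and 2 hold with $\delta=0$. Suppose that $m$ is Lipschitz and bounded away from zero, and apply (1) to a partition into $k^d$ equal cubes. Replacing $m$ and $h=1/m$ by their values at the centers changes (3) by $O(1/k)$. The proof of (i), applied to cubes, then bounds the expected average squared distance to $m$ by $O(1/k+k^d\log T/T)$. For a suitable $k$, this is $O((\log T/T)^{1/(d+1)})$.

### 4.2 Responses for which retraining succeeds

Lifts also yield a necessary condition. Let $\mathcal Y$ be finite with $|\mathcal Y|\ge2$, and let $\mathcal P$ be a finite family of distributions with full support on $\mathcal Y$. A *finite game over $\mathcal P$* is a game on any DAG that has finite $\mathcal X$ and $\mathcal E$, satisfies Asms. 1 and 2 with $\delta=0$, and has $\pi_x\in\mathcal P$ for all $x$.

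**Theorem 7** (Characterization). The following are equivalent.

(a) In every finite game over $\mathcal P$, pooled retraining satisfies (4), for all initializations, sample sizes and tie-breaking rules.

(b) In every finite game over $\mathcal P$, every fixed point $(f,e)$ has $f=m$ almost surely under $\mathbb P_e$.

(c) Every nonempty subfamily of $\mathcal P$ has a lift with $h\not\equiv0$.

Since (2) is linear in $(K,h)$, condition (c) can be checked by linear programming. For exponential families it has an explicit answer.

**Theorem 8** (Only the binomial family). Let $\pi_\theta(y)\propto\nu(y)\exp(\theta y)$ with $\nu>0$ on $\mathcal Y$, and let $\Theta\subset\mathbb R$ be finite with $|\Theta|\ge|\mathcal Y|^2$. The family $\{\pi_\theta:\theta\in\Theta\}$ satisfies the conditions of Thm. 7 if and only if the points of $\mathcal Y$ are equally spaced and, after labelling them $0,\dots,k$, every $\pi_\theta$ is binomial with $k$ trials.

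### 4.3 Counterexamples

In the following examples, $u(z)=z$, $n=\infty$, and all interventions are available at no cost. The only target is the last covariate. Apart from $E$, its only parent is $Y$, and its action set is empty.

The game that we construct to prove necessity in Thm. 7 restricts the follower to imitation. Retraining can also fail without this restriction.

**Example 9** (Three values). Consider $X_1\to Y\to X_2\leftarrow E$ with binary $X_2$ and the following joint probabilities, in units of $1/15$. (Divide $Y$ by $2$ to place it in $[0,1]$.)

| | $Y=0$ | $Y=1$ | $Y=2$ |
|---|---|---|---|
| $X_1=a$ | 2 | 1 | 6 |
| $X_1=b$ | 2 | 3 | 1 |

Then $m(a)=13/9$ and $m(b)=5/6$. In training, let $X_2=\mathbf 1\{Y=1\}$. The fitted predictor is
$$f(\cdot,1)=1,\qquad f(a,0)=\tfrac32,\qquad f(b,0)=\tfrac23.$$
Given $Y=0,1,2$, choosing $X_2=0$ yields the expected predictions $13/12$, $7/8$ and $29/21$, whereas $X_2=1$ yields $1$. The training mechanism is therefore the unique best response, and $f_t=f\ne m$ for all $t$.

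If we enlarge the action set to $A_2=\{1\}$, the stable blanket is unchanged, but $m$ becomes the only fixed point by Rmk. 4.

**Example 10** (Pooling is needed). Let $Y\sim\mathrm{Ber}(1/2)$ and $X_1\in\{0,\dots,k\}$, so that $m\equiv1/2$. In training, $X_1=0$ if $Y=0$, and $X_1$ is uniform on $\{1,\dots,k\}$ otherwise.

In round $t\le k$, setting $X_1:=t$ earns the prediction $1$. The linear dependence on $|\mathcal X|$ in Thm. 5(i) is thus unavoidable. If the leader keeps only the training data and the last $k-1$ deployments, the follower can cycle through $1,\dots,k$ and earn the prediction $1$ forever.

**Example 11** (Low regret is not enough). Let $Y\sim\mathrm{Ber}(1/2)$, let $X_1$ be $Y$ flipped with probability $1/4$, and let $X_2$ be binary. Then $m(x)=1/4+x_1/2$ has squared-error risk $3/16$. Deploy
$$f_t(x)=\begin{cases}m(x)&\text{if }x_2\equiv t\pmod2,\\ 2/5&\text{otherwise.}\end{cases}$$
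This offers a choice between a test and a sure outcome, as in plea bargaining [8]. Since
$$\mathbb E[m\mid Y=0]=\tfrac38<\tfrac25<\tfrac58=\mathbb E[m\mid Y=1],$$
the follower takes the sure outcome exactly when $Y=0$. The risk in every round is $\frac12(\frac3{16}+\frac4{25})<\frac3{16}$.

Pooled over two consecutive rounds, $X_2$ is independent of $(X_1,Y)$, so the best fixed predictor in hindsight is $m$. The leader has negative regret at every even horizon, yet stays at a constant distance from $m$.

Finally, Asm. 1 cannot be replaced by a weaker graphical condition.

**Proposition 12.** For every DAG violating Asm. 1, there is an SCM with this DAG, binary variables and $0<m<1$ such that every mixture $\bar{\mathbb P}$ of intervention distributions satisfies
$$\bar{\mathbb E}\,\big|\bar{\mathbb E}[Y\mid X]-m(X)\big|\ge\tfrac15.$$
In particular, no fixed point equals $m$, and (4) fails for $n=\infty$.

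## 5 Discussion and future work

In classification with free imitation, and under Asm. 1, the follower's own interventions lead an ordinary regression to the stable blanket. The limit keeps the information in the stable children of $Y$, although the leader never learns the graph. For other responses, the outcome depends on the conditional distributions of $Y$ and on what the follower can observe.

Our convergence results concern averages over a finite partition. Whether gradient methods that share parameters across covariate values also converge remains open, although Thm. 3(iii) applies to their output. Thm. 7 quantifies over all games that permit imitation, and a particular game may converge without condition (c). We have also assumed a myopic follower, a single utility $u$, and no hidden variables. It would be interesting to know whether, under hidden confounding, retraining selects one of the stable frontiers discussed in [10].

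## A Proofs

### A.1 Proof of Lem. 2

Put $g:=u\circ f-u\circ m$, a bounded function. We prove a more general statement. If $K$ is any Markov kernel such that $\pi_xK$ has a density $r(x,\cdot)$ with respect to $\pi_x$, then
$$\mathbb E_e[(r(X,Y)-1)\,g(X)]\le\delta.\tag{5}$$
Here $r$ is jointly measurable and depends on $x$ only through $x_{\mathrm{SB}(Y)}$. The integrand is integrable because $r\ge0$ and $\mathbb E_e[r]=1$. For a lift, (5) is (3).

Since $F$ is closed under descendants, $(X_N,Y)$ is a function of the noise variables of the nodes outside $F$. Its distribution is the same in $e$ and in $e^\rho$.

Let $Q_e(\cdot\mid x_N,y)$ be the distribution of $X_F$ obtained by running the assignments of $F$ in environment $e$ with inputs $(x_N,y)$. By Asm. 1, $y$ enters these assignments only at $\mathrm{CH}_{\rm int}(Y)$. Hence
$$Q_{e^\rho}(\cdot\mid x_N,y)=Q_e(\cdot\mid x_N,\rho(y)).\tag{6}$$

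Define $G(x_N,y):=\int g(x_N,x_F)\,Q_e(dx_F\mid x_N,y)$. Since $m$ depends only on $x_N$ and $e$ is a best response, (6) and Asm. 2 give
$$\mathbb E_e\big[G(X_N,\rho(Y))-G(X_N,Y)\big]=\mathbb E_{e^\rho}[u(f)]-\mathbb E_e[u(f)]\le c(e^\rho)-c(e)\le\delta.$$

Using quantile functions, write $K(y,\cdot)$ as the distribution of $\rho_\omega(y)$ with $\omega$ uniform on $(0,1)$. Apply the last display to each $\rho_\omega$ and average over an independent $\omega$. Given $X_N$, the variable $\rho_\omega(Y)$ has distribution $\pi_XK$, so
$$\mathbb E_e[(r(X,Y)-1)\,G(X_N,Y)]\le\delta.$$
This is (5), because $G(X_N,Y)=\mathbb E_e[g(X)\mid X_N,Y]$. ∎

### A.2 Proof of Thm. 3

Conditioning on $X$ in (3) gives
$$\mathbb E_e[h\,(\mu_e-m)(u(f)-u(m))]\le\delta.\tag{7}$$
Setting $\mu_e=f$ proves (i).

Under the conditions of (ii), the integrand in (i) is nonnegative and vanishes only where $f=m$. This proves uniqueness. For existence, take $e\in\mathcal E^*(m)$ and a constant $\rho$. Then $V_{e^\rho}(m)\ge V_e(m)$, so $e^\rho\in\mathcal E^*(m)$. By (6), $X_F$ is independent of $Y$ given $X_N$ in $e^\rho$. Thus $\mu_{e^\rho}=m$.

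For (iii), inequality (7) reads $\langle\mu_e-m,f-m\rangle\le\delta$. The claim follows by expanding $\|(f-m)-(\mu_e-m)\|^2$. ∎

### A.3 Proof of Thm. 5

We call the elements of $\mathcal X$ cells. Let $\mathcal F_t$ be the history up to and including the choice of $e_t$. Define
$$p_t(x):=\hat{\mathbb P}_t(X=x),\qquad W_t(x):=\sum_{s=0}^{t-1}p_s(x),$$
$$\psi_x(z):=\int_{m(x)}^z\big(u(v)-u(m(x))\big)\,dv,\qquad\phi_t(x):=W_t(x)\,\psi_x(f_t(x)),$$
$$\xi_t(x):=\psi_x'(f_t(x))\,\hat{\mathbb E}_t\big[(Y-m(x))\mathbf 1\{X=x\}\big],\qquad\bar\xi_t(x):=\mathbb E[\xi_t(x)\mid\mathcal F_t].$$
The function $\psi_x$ is $1$-strongly convex with an $L$-Lipschitz derivative, and
$$\tfrac12(z-m(x))^2\le\psi_x(z)\le\tfrac L2(z-m(x))^2.$$
Moreover, $|\bar\xi_t(x)|\le L|f_t(x)-m(x)|$, and $\bar\xi_t(x)=0$ for $x\notin S_t$. Lem. 2 states that
$$\sum_xh(x)\,\bar\xi_t(x)\le\delta.\tag{8}$$

We need two lemmas. The first adapts the standard logarithmic-regret calculation for follow-the-leader [4]; see [12] for its use with many proper losses at once. We set $0/0:=0$.

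**Lemma 13.** In every cell, for all $t,T\ge1$,
$$\phi_{t+1}-\phi_t\le\xi_t-\frac{p_t}2(f_t-m)^2+\frac{Lp_t^2}{2W_{t+1}},\tag{9}$$
$$\phi_1+\sum_{t=1}^T\frac{Lp_t^2}{2W_{t+1}}\le\frac L2\big(1+\log\max\{1,W_{T+1}\}\big).\tag{10}$$

*Proof.* If $p_t=0$, both sides of (9) vanish. Otherwise, let $\bar y$ be the mean response in the cell in round $t$. Then $f_{t+1}=f_t+p_t(\bar y-f_t)/W_{t+1}$ and $|\bar y-f_t|\le1$. Smoothness of $\psi$ gives
$$\begin{aligned}\phi_{t+1}&\le W_{t+1}\psi(f_t)+p_t\psi'(f_t)(\bar y-f_t)+\frac{Lp_t^2}{2W_{t+1}}\\&=\phi_t+\xi_t+p_t\big[\psi(f_t)+\psi'(f_t)(m-f_t)\big]+\frac{Lp_t^2}{2W_{t+1}}.\end{aligned}$$
By strong convexity and $\psi(m)=0$, the bracket is at most $-\frac12(f_t-m)^2$. This proves (9).

For (10), note that $\phi_1\le Lp_0/2=Lp_0^2/(2W_1)$. For all $t\ge0$ we have $p_t\le\min\{1,W_{t+1}\}$, and therefore
$$\frac{p_t^2}{W_{t+1}}\le\int_{W_t}^{W_{t+1}}\min\{1,1/v\}\,dv.$$
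Summing over $0\le t\le T$ gives (10). ∎

**Lemma 14.** Let $\mathcal E$ be finite, let $\mathcal X'\subseteq\mathcal X$, and let $h:\mathcal X'\to(0,\infty)$ be any function. Suppose that, almost surely,
$$\limsup_{t\to\infty}\sum_{x\in\mathcal X'}h(x)\bar\xi_t(x)\le0.$$
Then $\max_{x\in S_t\cap\mathcal X'}|f_t(x)-m(x)|\to0$ almost surely, where $\max\varnothing:=0$.

*Proof.* Let $H:=\sum_{x\in\mathcal X'}h(x)$, and let $p_*>0$ be the smallest nonzero value of $\mathbb P_e(X=x)$ over all $e$ and $x$. For integers $w\ge1$, define
$$B_t^w:=\{x\in\mathcal X':W_t(x)\le w\},\qquad n_w:=\lceil2|\mathcal X|(w+1)/p_*\rceil.$$
The sets $B_t^w$ decrease in $t$. Call round $t\ge1$ *$w$-active* if $S_t\cap B_t^w\ne\varnothing$. This event belongs to $\mathcal F_t$.

*Step 1: sampling error.* Consider the martingales
$$M_T^w:=\sum_{t=1}^{T-1}\sum_{x\in B_t^w}h(x)\big(\xi_t(x)-\bar\xi_t(x)\big),\qquad\tilde M_T^w:=\sum_{t=1}^{T-1}\sum_{x\in B_t^w}\big(\mathbb P_{e_t}(X=x)-p_t(x)\big).$$
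Their increments vanish outside $w$-active rounds and are bounded by a constant $C$ independent of $w$. Stop both after the $n_w$-th active round. By the maximal Azuma–Hoeffding inequality, the probability that either stopped martingale ever exceeds $w^{2/3}$ is at most $2\exp(-w^{4/3}/(2C^2n_w))$. This is summable in $w$. By Borel–Cantelli, almost surely, neither exceeds $w^{2/3}$ once $w$ is large.

Each cell gains weight at most $w+1$ during the rounds in which it belongs to $B_t^w$. If there were $n_w$ active rounds, the stopped $\tilde M^w$ would therefore reach at least
$$n_wp_*-|\mathcal X|(w+1)>w^{2/3}.$$
Hence, almost surely, for all large $w$,
$$\text{fewer than $n_w$ rounds are $w$-active, and }\ \sup_TM_T^w\le w^{2/3}.\tag{11}$$

Fix an outcome for which (11) and the hypothesis hold. Let $I$ be the set of cells of $\mathcal X'$ that lie in infinitely many $S_t$. By (11), $W_t(x)\to\infty$ for all $x\in I$. Since $S_t\cap\mathcal X'\subseteq I$ eventually, it suffices to prove convergence on $I$.

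*Step 2: induction on the rank.* For $x\in I$, let
$$\mathrm{rk}_t(x):=\big|\{x'\in I:W_t(x')>W_t(x)\}\big|,$$
and set
$$\epsilon_t^{(j)}:=\max\big\{|f_t(x)-m(x)|:x\in I,\ \mathrm{rk}_t(x)<j\big\}.$$
We show that $\epsilon_t^{(j)}\to0$ for every $j$. The case $j=0$ is trivial, and $j=|I|$ gives the lemma. Assume the claim for $j$. Then
$$\eta_t:=\Big(\sum_{x\in\mathcal X'}h(x)\bar\xi_t(x)\Big)_++\sum_{x\in\mathcal X'\setminus I}h(x)|\bar\xi_t(x)|+LH\epsilon_t^{(j)}\longrightarrow0.$$

Let $T$ be large, let $x\in I$ have $\mathrm{rk}_T(x)=j$, and put $w:=\lceil W_T(x)\rceil$. Weights are nondecreasing, so at any time $t\le T$, at most $j$ cells of $I$ have weight above $w$. Every cell of $I\setminus B_t^w$ therefore has rank less than $j$ at time $t$. Writing a sum over $B_t^w$ as the sum over $\mathcal X'$ minus the remaining terms, we obtain
$$\sum_{x'\in B_t^w}h(x')\bar\xi_t(x')\le\eta_t\qquad(t\le T).\tag{12}$$
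The left-hand side is zero unless round $t$ is $w$-active.

Let $\Phi_t:=\sum_{x'\in B_t^w}h(x')\phi_t(x')$. Since $B_{t+1}^w\subseteq B_t^w$ and $\phi\ge0$,
$$\Phi_{t+1}-\Phi_t\le\sum_{x'\in B_t^w}h(x')\big(\phi_{t+1}(x')-\phi_t(x')\big).$$
Sum this over $t<T$ and apply (9)–(12), using $W_{t+1}\le w+1$ on $B_t^w$. As $x\in B_T^w$, we get
$$\frac{h(x)W_T(x)}2\big(f_T(x)-m(x)\big)^2\le\Phi_T\le\frac{LH}2\big(1+\log(w+1)\big)+w^{2/3}+\sup_{|J|\le n_w}\sum_{t\in J}\eta_t.$$
The right-hand side depends on $T$ and $x$ only through $w$. It is $o(w)$, because $\eta_t\to0$ and $n_w=O(w)$. Finally, $W_T(x)>w-1$ and $w\ge\min_{x'\in I}W_T(x')\to\infty$. Thus $\epsilon_T^{(j+1)}\to0$. ∎

*Proof of Thm. 5.* For (i), multiply (9) by $2h(x)$, sum over $x$ and $1\le t\le T$, and take expectations. The claim follows from (8), (10), $W_{T+1}\le T+1$ and $\phi_{T+1}\ge0$. For (ii), apply Lem. 14 with $\mathcal X'=\mathcal X$. Its hypothesis holds by (8). ∎

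### A.4 Proof of Thm. 7

**(c) implies (a).** Set $\mathcal P_1:=\mathcal P$. As long as $\mathcal P_i\ne\varnothing$, choose a lift $(K_i,h_i)$ of $\mathcal P_i$ with $h_i\not\equiv0$, and set $\mathcal P_{i+1}:=\{\pi\in\mathcal P_i:h_i(\pi)=0\}$. This terminates, and the sets
$$\mathcal X_i:=\{x:\pi_x\in\mathcal P_i\setminus\mathcal P_{i+1}\}$$
partition $\mathcal X$.

By full support, (5) applies to $K_i$ with a bounded density $r$. On $\mathcal X_i$, we have $r-1=h_i(\pi_x)(y-m(x))$ with $h_i(\pi_x)>0$. On $\mathcal X_j$ with $j>i$, we have $r=1$. Consequently, for a constant $C$,
$$\sum_{x\in\mathcal X_i}h_i(\pi_x)\,\bar\xi_t(x)\le C\max\Big\{|f_t(x)-m(x)|:x\in S_t\cap\bigcup_{j<i}\mathcal X_j\Big\}.$$
Applying Lem. 14 to $\mathcal X_1,\mathcal X_2,\dots$ in turn proves (4).

**(a) implies (b).** Let $(f,e)$ be a fixed point. Take $e_0=e$ and $n=\infty$, and use the values of $f$ on empty cells. Then $f_t=f$ and $e_t=e$ for all $t$ is a run of (1). By (4), $f=m$ on the support of $X$ under $\mathbb P_e$.

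**(b) implies (c).** Suppose that a nonempty $\mathcal P'\subseteq\mathcal P$ has no lift with $h\not\equiv0$. We construct a fixed point different from $m$. As in dual reduction [13], we read multipliers of incentive constraints as a Markov kernel.

For $G=(G_\pi)_{\pi\in\mathcal P'}$ with $G_\pi\in\mathbb R^{\mathcal Y}$, define the linear forms
$$C_\pi(G):=\sum_y\pi(y)(y-m_\pi)G_\pi(y),\qquad D_{yy'}(G):=\sum_{\pi\in\mathcal P'}\pi(y)\big(G_\pi(y')-G_\pi(y)\big).$$
By Motzkin's transposition theorem, exactly one of the following holds.

1. Some $G$ satisfies $C_\pi(G)>0$ for all $\pi$, and $D_{yy'}(G)\le0$ for all $y\ne y'$.
2. There are $h_\pi\ge0$, not all zero, and $\lambda_{yy'}\ge0$ such that $\sum_\pi h_\pi C_\pi=\sum_{y\ne y'}\lambda_{yy'}D_{yy'}$.

In the second case, scale $(h,\lambda)$ so that the row sums of $\lambda$ are at most one, and fill in the diagonal to obtain a Markov kernel $K$. Comparing the coefficients of $G_\pi(y)$ gives
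$$h_\pi\pi(y)(y-m_\pi)=(\pi K)(y)-\pi(y).$$
This is a lift with $h\not\equiv0$, which we excluded. So the first case holds.

Adding a constant to $G_\pi$ changes none of the forms. After centering and a common rescaling, we may assume $\sum_y\pi(y)G_\pi(y)=0$ and $|G_\pi|<1$. Put $\gamma_\pi:=C_\pi(G)>0$.

Consider the DAG with edges $X_1\to Y\to X_2$, $X_1\to X_2$ and $E\to X_2$, which satisfies Asm. 1. Let $X_1$ take values in $\mathcal P'$ and $X_2$ in $\{-1,1\}$. With a normalizing constant $\kappa>0$, define $e$ by
$$\mathbb P_e(X_1=\pi,\ Y=y,\ X_2=s)=\frac\kappa{\gamma_\pi}\cdot\pi(y)\cdot\frac{1+sG_\pi(y)}2.$$
Let $\mathcal E:=\{e^\rho:\rho:\mathcal Y\to\mathcal Y\}$, $c\equiv0$ and $u(z)=z$. Since $(e^\rho)^{\rho'}=e^{\rho\circ\rho'}$, this is a finite game over $\mathcal P$.

Its stable-blanket predictor is $m(\pi,s)=m_\pi$, whereas
$$f(\pi,s):=\mu_e(\pi,s)=m_\pi+s\gamma_\pi.$$
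For every $\rho$,
$$V_{e^\rho}(f)-V_e(f)=\kappa\sum_\pi\sum_y\pi(y)\big(G_\pi(\rho(y))-G_\pi(y)\big)=\kappa\sum_yD_{y\rho(y)}(G)\le0.$$
Thus $(f,e)$ is a fixed point with $f\ne m$ everywhere, and (b) fails. ∎

### A.5 Proof of Thm. 8

A binomial family has a strict lift (§3.1), and (2) is preserved under increasing affine maps of $\mathcal Y$ after rescaling $h$. This gives (c).

Conversely, let $(K,h)$ be a lift with $h\not\equiv0$, and put $\Lambda:=K-\mathrm{Id}$. Then $\Lambda\ne0$, its off-diagonal entries are nonnegative, and its rows sum to zero.

*Step 1: the support is equally spaced.* For $s$ in the difference set $\mathcal Y-\mathcal Y$ and $y\in\mathcal Y$, define
$$a_s(y):=\begin{cases}\nu(y+s)\,\Lambda(y+s,y)/\nu(y)&\text{if }y+s\in\mathcal Y,\\0&\text{otherwise.}\end{cases}$$
Dividing (2) by $\pi_\theta(y)$ gives
$$\sum_sa_s(y)\exp(\theta s)=h(\pi_\theta)(y-m_{\pi_\theta})\qquad(\theta\in\Theta).$$
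A nonzero linear combination of $q$ distinct real exponentials has at most $q-1$ real zeros. Since $|\Theta|\ge|\mathcal Y-\mathcal Y|$, the matrix $(\exp(\theta s))_{\theta,s}$ has full column rank. Each $a_s$ is therefore a linear combination of the right-hand sides, and hence an affine function of $y$.

As $\Lambda$ has a nonzero off-diagonal entry, $a_s\not\equiv0$ for some $s\ne0$. Any such $a_s$ vanishes at no more than one point, so $y+s\in\mathcal Y$ for all but one $y$. If $s>0$, the map $y\mapsto y+s$ is then an increasing bijection from $\mathcal Y\setminus\{\max\mathcal Y\}$ to $\mathcal Y\setminus\{\min\mathcal Y\}$. The case $s<0$ is symmetric. Hence $\mathcal Y$ is equally spaced with step $|s|$.

*Step 2: the weights are binomial.* Label the support $0,\dots,k$. By Step 1, only $a_{-1}$, $a_0$ and $a_1$ can be nonzero. They are affine, with $a_{-1}(0)=a_1(k)=0$. Hence
$$a_{-1}(y)=ay,\qquad a_1(y)=b(k-y),\qquad a_0(y)=-\alpha-\beta y,$$
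where $a,b\ge0$ are not both zero. With $\nu(-1)=\nu(k+1)=0$, the vanishing row sums of $\Lambda$ read
$$a(y+1)\nu(y+1)+b(k-y+1)\nu(y-1)=(\alpha+\beta y)\nu(y).$$
Let $Z(z):=\sum_{y=0}^k\nu(y)z^y$. Multiplying by $z^y$ and summing over $y$ gives
$$(a-\beta z-bz^2)\,Z'(z)=(\alpha-bkz)\,Z(z).$$

Every complex root of $Z$ is a pole of $Z'/Z$, and hence a root of the nonzero polynomial $P(z):=a-\beta z-bz^2$. The coefficients of $Z$ are positive, so it has no root in $[0,\infty)$.

But $P$ has at most one root outside $[0,\infty)$. This is clear if $b=0$. If $b>0$, then $P(0)\ge0$ and $P(z)\to-\infty$ as $z\to\infty$, so one of its two roots lies in $[0,\infty)$.

Therefore $Z(z)=\nu(k)(z+z_0)^k$ for some $z_0>0$. That is, $\nu(y)\propto\binom kyz_0^{-y}$, and every $\pi_\theta$ is binomial. ∎

### A.6 Proof of Prop. 12

Choose a child $i\in F$ of $Y$ that is not a target. Let $X_i$ be $Y$ flipped with a probability in $[1/8,1/4]$ that depends on all its other parents. Let every other variable, including $Y$, be Bernoulli with a parameter in $[\frac12-\varepsilon,\frac12+\varepsilon]$ that depends on all its parents. The follower may change the assignments of the targets arbitrarily.

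The probability $\pi_x(y)$ is proportional to the product of the conditional probabilities of $Y$ and of its children in $N$, each given its parents. None of these factors belongs to $X_i$ or to a target. For small $\varepsilon$, we thus have $|m-\frac12|\le\frac1{20}$ everywhere.

Under every intervention, and hence under every mixture $\bar{\mathbb P}$, the event $X_i=Y$ has probability at least $3/4$. Therefore
$$\bar{\mathbb E}\,\big|\bar{\mathbb E}[Y\mid X]-\tfrac12\big|\ge\bar{\mathbb E}\big[(Y-\tfrac12)(2X_i-1)\big]\ge\tfrac14,$$
and the triangle inequality gives the stated bound. Taking $\bar{\mathbb P}=\mathbb P_e$ proves the claim about fixed points.

For $n=\infty$, the predictor $f_t$ is the conditional mean under $\bar{\mathbb P}_t:=t^{-1}\sum_{s<t}\mathbb P_{e_s}$. If (4) held, then $f_t$ would converge to $m$ on every cell visited infinitely often, since its value there is constant between visits. The other cells have vanishing mass under $\bar{\mathbb P}_t$. This would give $\bar{\mathbb E}_t|f_t-m|\to0$, contradicting the bound. ∎
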